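# Position-Based Dynamics Is a Momentum Method: When It Converges and When It Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Position-based dynamics (PBD) is a widely used method for simulating constrained mechanical systems. Each time step repeats the previous displacement and then corrects it with a fixed number of projection sweeps. We determine whether this produces Newtonian motion as the time step tends to zero. To our knowledge, convergence was previously established only for a version without inertia. Our starting point is that repeating the displacement turns the sweeps into a form of Nesterov's accelerated method. A potential function for that method proves convergence, with nonconvex constraints and frictionless impacts, for Jacobi sweeps, for Gauss–Seidel sweeps over two blocks, and for general Gauss–Seidel sweeps under explicit conditions independent of the time step. Some such condition is necessary: for every stiffness and every fixed number of sweeps, PBD fails for a single particle hanging from three suitably placed rods.

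## 1 Introduction

Cloth, ropes, granular media and articulated bodies are commonly modeled as particles subject to many constraints. Classical integrators enforce the constraints by solving a coupled nonlinear problem at every time step, which is often too expensive for interactive use. *Position-based dynamics* [Jak01, MHHR07] avoids this solve. It predicts the next position by repeating the last displacement, projects the prediction onto one constraint at a time, and stops after a few sweeps. The resulting displacement defines the new velocity. Experiments suggest that a fixed budget is best spent on small time steps with a single sweep each [MSL+19].

The basic question about any integrator is whether it converges to the equations of motion as the time step $h$ tends to zero. For PBD this is not clear. The inner solver never finishes, and its error is divided by $h$ and fed back into the velocity. Plunder and Merino-Aceituno [PM23] proved convergence for first-order (overdamped) dynamics, where this feedback is absent. For the original inertial scheme we know of no earlier proof or counterexample.

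We answer the question with an idea from deep learning. Agarwal, Awasthi, Kale and Zhao [AAKZ24] studied *stacking*, in which a new layer starts as a copy of the previous one and is then trained briefly. They showed that the copy acts as Nesterov momentum, and they controlled the discrepancy, which is quadratic in the increments, with an error-tolerant potential function. PBD has the same structure. Displacements play the role of layers, sweeps play the role of early-stopped training, and curvature of the constraints produces the quadratic error. We obtain the following results.

1. We prove a potential inequality for Nesterov-type iterations with momentum parameter one that tolerates both nonconvex constraints and sequential updates (Lemma 3.2).

2. We deduce that PBD converges, along subsequences, to solutions of Newton's equations with equality and contact constraints (Theorem 3.1). One sweep per step suffices for Jacobi sweeps, for two-block Gauss–Seidel sweeps, and for Gauss–Seidel sweeps of small stiffness. At full stiffness, a number of sweeps independent of $h$ suffices. For equality constraints the error is $O(h)$ and the constraint violation is $O(h^2)$ (Theorem 3.7).

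3. We show that Gauss–Seidel PBD is not convergent in general (Theorem 4.1). For three constraints, the counterexample matches our stiffness condition for one sweep up to a constant, and our sweep count at full stiffness up to a logarithm. A second example shows that subsequences cannot be avoided when there are impacts.

### 1.1 Related work

The closest result is [PM23], which treats first-order dynamics with prox-regular constraints. Convergence of inertial time-stepping with impacts is known for schemes that solve a coupled projection problem exactly at each step [PS02, Pao10, BL10]. Our passage to the limit follows the bounded-variation method of that literature. The new difficulty is to obtain the estimates when the projection is left unfinished.

In graphics, constraint projections have been interpreted through squared-distance penalties [BML+14], and Chebyshev momentum has been added within a time step [Wan15]. The momentum studied here acts across time steps and is already part of the algorithm.

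From [AAKZ24] we take the interpretation of copying and the plan of the proof: a robust potential, followed by an induction that keeps the errors small. Their lemma assumes strong convexity and a momentum parameter below one, so we need a different potential. Ours descends from the three-point inequality for accelerated methods [Nes83, BT09]. It is known that extrapolation can destabilize a linear iteration with complex eigenvalues (see [HY22]). A contrast between two and three blocks also occurs for ADMM [CHYY16].

## 2 Position-based dynamics as accelerated gradient descent

**Preliminaries.** Let $g_j:\mathbb R^d\to\mathbb R$, $j\in E\cup I$, be finitely many smooth functions, and let
$$S=\{x: g_j(x)=0\ (j\in E),\ \ g_j(x)\ge0\ (j\in I)\}.$$
Coordinates are scaled so that all masses equal one. The force $F:[0,T]\times\mathbb R^d\to\mathbb R^d$ is bounded and Lipschitz. The initial position $x_0$ lies in $S$, and the initial velocity $u_0$ is orthogonal to $\nabla g_j(x_0)$ for $j\in E$.

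A multiplier vector $\lambda$ is *admissible* at $x\in S$ if $\lambda_j\ge0$ and $\lambda_jg_j(x)=0$ for all $j\in I$. We assume the Mangasarian–Fromovitz condition throughout.

**Assumption 2.1.** If $x\in S$ and $\lambda\neq0$ is admissible at $x$, then $\sum_j\lambda_j\nabla g_j(x)\ne0$.

In particular, the orthogonal projector $\Pi(x)$ onto $\{\nabla g_j(x):j\in E\}^\perp$ is smooth near $S$.

**Definition 2.2.** A *solution* is a Lipschitz curve $x:[0,T]\to S$ with $x(0)=x_0$ whose velocity $u$, taken right-continuous with $u(0^-)=u_0$, has bounded variation and satisfies the following.

* On $[0,T)$ we have $du=F(t,x)\,dt+\sum_j\nabla g_j(x)\,d\mu_j$ for finite measures $\mu_j$. For $j\in I$, the measure $\mu_j$ is nonnegative and supported on $\{t:g_j(x(t))=0\}$.
* The function $\frac12|u(t)|^2-\int_0^t\langle F,u\rangle$ is nonincreasing and at most $\frac12|u_0|^2$.

These are Newton's equations with frictionless reactions that create no energy. When $I=\emptyset$, differentiating $u=\Pi(x)u$ gives
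$$\dot x=u,\qquad \dot u=\Pi(x)F(t,x)+D\Pi(x)[u]\,u, \tag{1}$$
so the solution is unique.

**The algorithm.** Partition the constraints into blocks $B_1,\dots,B_m$. A block is typically a single constraint, or a color class of constraints acting on disjoint particles. Let $C_i$ be the set defined by block $i$, and let $P_i$ be a nearest-point map onto $C_i$. For rods and planes, $P_i$ coincides with the linearized projection of [MHHR07].

A *sweep* with stiffness $\omega\in(0,1]$ maps $z$ to
$$R(z)=z+\omega\sum_{i=1}^m n_i,\qquad n_i=p_i-z_i,\qquad p_i=P_i(z_i).$$
A *Gauss–Seidel* sweep, which is the original choice, uses $z_i=z+\omega\sum_{j<i}n_j$. A *Jacobi* sweep uses $z_i=z$. We call $n=(n_1,\dots,n_m)$ the corrections and write $\|n\|^2=\sum_i|n_i|^2$.

With $L\geq1$ sweeps per step, PBD sets $x_{-1}=x_0-hu_0$ and iterates
$$v_k=x_k-x_{k-1},\qquad y_k=x_k+v_k+h^2F_k,\qquad x_{k+1}=R^L(y_k), \tag{2}$$
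where $F_k=F(kh,x_k)$. We write $u_k=v_k/h$, and we let $x^h$ be the piecewise linear curve with $x^h(kh)=x_k$.

**Without copying, Jacobi sweeps give gradient descent.** Let $\Phi=\frac12\sum_i\operatorname{dist}(\cdot,C_i)^2$. Near $S$, a Jacobi sweep is $R(z)=z-\omega\nabla\Phi(z)$. First-order PBD starts its sweeps at $x_k+hF_k$, so it is gradient descent on $\Phi$ with a small forcing term.

**With copying, Jacobi sweeps give Nesterov's method.** For $L=1$ and $F=0$, the update (2) reads
$$x_{k+1}=x_k+(x_k-x_{k-1})-\omega\nabla\Phi\big(x_k+(x_k-x_{k-1})\big).$$
This is Nesterov's update with momentum parameter one. Likewise, a Gauss–Seidel sweep with $m=2$ and $\omega=1$ is a projected gradient step for $\frac12\operatorname{dist}(\cdot,C_1)^2$ over $C_2$, and (2) is its accelerated version.

**General Gauss–Seidel sweeps give a perturbed Nesterov method.** With more blocks, the summands of $\nabla\Phi$ are evaluated at different points. The resulting error need not be a gradient, so it can supply energy to the system. The next two sections determine when the damping in Nesterov's method absorbs it.

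## 3 Convergence with a fixed number of sweeps

**Setup.** Let $\bar u=|u_0|+T\|F\|_\infty+1$, and let $K$ be the closed ball of radius $T\bar u+1$ about $x_0$. Let $\sigma$ be the largest number in $[0,1]$ such that
$$\Big|\sum_i\nu_i\Big|\ge\sigma\|\nu\|\qquad\text{whenever}\qquad \nu_i=\sum_{j\in B_i}\lambda_j\nabla g_j(x), \tag{3}$$
with $x\in S\cap K$ and $\lambda$ admissible at $x$. Assumption 2.1 and compactness give $\sigma>0$. When every block is a single equality, $\sigma^2$ is the smallest eigenvalue of the Gram matrix of the unit normals, minimized over $S\cap K$.

In this section, implied constants may depend on the problem, $\omega$ and $L$, but not on $h$ or $k$.

**Theorem 3.1.** *Suppose that one of the following holds:*

* *(a) the sweeps are Jacobi and $\omega\le1/m$;*
* *(b) the sweeps are Gauss–Seidel and $m=2$;*
* *(c) the sweeps are Gauss–Seidel and $\omega<\sigma^2/m^2$;*
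* *(d) the sweeps are Gauss–Seidel and $L\ge20\kappa\log(2\kappa)$, where $\kappa=m^2/(\omega\sigma^2)$.*

*Then every sequence $h\to0$ has a subsequence along which $x^h$ converges uniformly to a solution $x$, and $\dot x^h\to\dot x$ in $L^2(0,T)$. If the solution is unique, the whole family converges.*

The theorem rests on the following lemma, which we prove at the end of the section. Let $n^{k,l}$ be the corrections of the $l$th sweep in the step that produces $x_k$. Write $n^k=n^{k,L}$ and $N_k^2=\sum_l\|n^{k,l}\|^2$. We regard $x_0$ as produced by the trivial sweep at $x_0$, so $n^0=0$ and $N_0=0$.

**Lemma 3.2 (Robust potential for unit momentum).** *In each of the cases (a)–(d), there are $c>0$ and a nonnegative quadratic form $W$ with the following property. Fix $A>0$, and suppose that $|x_k-x_0|\le T\bar u$, $|v_k|\le Ah$ and $\|n^k\|\le Ah$. For small $h$, all points and projections computed in the next step lie within $O(h)$ of $x_k$, and*
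$$\tfrac12|v_{k+1}|^2+W(n^{k+1})+cN_{k+1}^2\le\tfrac12|v_k+h^2F_k|^2+W(n^k)+O(h^4). \tag{4}$$
*The threshold on $h$ and the implied constants may depend on $A$.*

We also need a local description of the corrections.

**Fact 3.3.** *For every $\sigma'<\sigma$ there is $r>0$ with the following property. Suppose that $p_i=P_i(z_i)$ for arbitrary points $z_i$, and that all $p_i$ lie within $r$ of one point of $K$. Then $n_i=p_i-z_i$ satisfies*
$$n_i=\sum_{j\in B_i}\lambda_j\nabla g_j(p_i),\qquad |\lambda|=O(\|n\|),\qquad\Big|\sum_in_i\Big|\ge\sigma'\|n\|,$$
*where $\lambda_j\ge0$ and $\lambda_jg_j(p_i)=0$ for $j\in I\cap B_i$. Moreover,*
$$\langle n_i,p_i-q\rangle\le O\big(\|n\|\,|p_i-q|^2\big)\qquad\text{for }q\in C_i\cap K. \tag{5}$$

*Proof.* Consider any multipliers with these sign and complementarity conditions, and put $\nu_i=\sum_{j\in B_i}\lambda_j\nabla g_j(p_i)$. For small $r$ and some $c_1>0$, we have both $|\sum\nu_i|\ge c_1|\lambda|$ and $|\sum\nu_i|\ge\sigma'\|\nu\|$. Otherwise, normalizing $|\lambda|=1$ and letting $r\to0$ produces a point of $S\cap K$ and an admissible multiplier that contradict Assumption 2.1 or (3).

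The first bound is a constraint qualification for each $C_i$ at $p_i$. The optimality conditions for the projection therefore give the representation of $n_i$, and the two bounds apply to it. Finally, $\lambda_j(g_j(q)-g_j(p_i))\ge0$ for $j\in B_i$, and Taylor expansion gives (5). ∎

### Proof of Theorem 3.1

Let $\mathcal E_k=\frac12|v_k|^2+W(n^k)$. We first show that the lemma applies at every step.

**Claim 3.4.** *For small $h$ and $k\le\lceil T/h\rceil$, we have $|u_k|\le\bar u$ and $N_k\le\bar uh/\sqrt{2c}$. Moreover, $\sum_kN_k^2=O(h^2)$.*

*Proof.* Put $b_k=|u_0|+\frac14+kh\big(\|F\|_\infty+\frac1{2T}\big)$, which is at most $\bar u$ for small $h$. We prove by induction that $2\mathcal E_k+2cN_k^2\le h^2b_k^2$. This is clear for $k=0$.

If it holds up to $k$, then Lemma 3.2 applies with $A=\bar u\max\{1,(2c)^{-1/2}\}$. Hence, for a constant $C$,
$$\mathcal E_{k+1}+cN_{k+1}^2\le\mathcal E_k+h^3\langle F_k,u_k\rangle+Ch^4. \tag{6}$$
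The right side is at most $\frac{h^2}2\big(b_k^2+2hb_k\|F\|_\infty+2Ch^2\big)$. Since
$$b_{k+1}^2\ge b_k^2+2hb_k\|F\|_\infty+h/(4T),$$
the induction closes for small $h$. Summing (6) gives the last assertion. ∎

By Cauchy–Schwarz, $\sum_kN_k=O(\sqrt h)$. Also $\operatorname{dist}(x_k,C_i)=O(N_k)$ for every $i$, so $\max_k\operatorname{dist}(x_k,S)\to0$ by compactness.

Apply Fact 3.3 to each sweep, and move the evaluation point of each gradient by $O(h)$ to $x_k$. This gives
$$u_{k+1}-u_k=hF_k+\sum_j\mu_j^k\nabla g_j(x_k)+r_k,\qquad |r_k|=O(N_{k+1}). \tag{7}$$
For $j\in I$ we have $\mu_j^k\ge0$, and $\mu_j^k>0$ implies $|g_j(x_k)|=O(h)$. Let $w_k=\Pi(x_k)u_k$.

**Claim 3.5.** *The sums $\sum_k\sum_{j\in I}\mu_j^k$ and $\sum_k|w_{k+1}-w_k|$ are $O(1)$, and $h\sum_k|u_k-w_k|^2=O(h)$.*

*Proof.* Applying $\Pi(x_k)$ to (7) gives
$$w_{k+1}-w_k=\sum_{j\in I}\mu_j^k\,\Pi(x_k)\nabla g_j(x_k)+O(h+N_{k+1}). \tag{8}$$
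At each $x\in S\cap K$, Assumption 2.1 implies that zero is not in the convex hull of the vectors $\Pi(x)\nabla g_j(x)$ with $j\in I$ active. Separation and a partition of unity give a smooth field $\xi$ near $S\cap K$ such that $\langle\xi,\Pi\nabla g_j\rangle\ge1$ wherever $j\in I$ and $|g_j|$ is sufficiently small.

Take the inner product of (8) with $\xi(x_k)$ and sum over $k$. The left side is $O(1)$ by summation by parts, because $w_k$ is bounded and $\xi(x_k)$ has increments $O(h)$. This bounds the multipliers, and (8) then bounds the variation of $w$.

For $j\in E$ and $k\ge1$,
$$\langle\nabla g_j(x_k),u_k\rangle=\frac{g_j(x_k)-g_j(x_{k-1})}h+O(h)=O\Big(\frac{N_k+N_{k-1}}h+h\Big). \tag{9}$$
Squaring and summing proves the last assertion. ∎

**Passing to the limit.** By the theorems of Arzelà–Ascoli and Helly, along a subsequence $x^h$ converges uniformly to a curve $x$ in $S$, and the step functions with values $w_k$ converge pointwise to a function $u$ of bounded variation. Claim 3.5 gives $\dot x^h\to u$ in $L^2$, so $\dot x=u$ almost everywhere. Along a further subsequence, the measures $\sum_k\mu_j^k\delta_{kh}$, $j\in I$, converge weakly to nonnegative measures $\mu_j$ supported on $\{g_j(x(t))=0\}$.

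Let $\varphi:[0,T]\to\mathbb R^d$ be smooth and vanish near $T$. Pair (7) with $\Pi(x_k)\varphi(kh)$, which eliminates the equality multipliers, and sum by parts. Strong convergence of the velocities and $\sum|r_k|\to0$ give, for $\psi=\Pi(x)\varphi$,
$$-\langle u_0,\psi(0)\rangle-\int\langle u,\dot\psi\rangle\,dt=\int\langle F,\psi\rangle\,dt+\sum_{j\in I}\int\langle\nabla g_j(x),\psi\rangle\,d\mu_j.$$
Thus $\Pi(x)$ annihilates the vector measure $du-F\,dt-\sum_{j\in I}\nabla g_j\,d\mu_j$ on $[0,T)$. Since the equality gradients are independent, this measure equals $\sum_{j\in E}\nabla g_j\,d\mu_j$ for finite signed measures $\mu_j$.

Finally, by (6), the sequence
$$h^{-2}\mathcal E_k-\sum_{i<k}\big(h\langle F_i,u_i\rangle+Ch^2\big)$$
is nonincreasing and starts at $\frac12|u_0|^2$. Since $h\sum_kh^{-2}W(n^k)=O(h)$, its step function converges in $L^1$ to $\frac12|u|^2-\int_0^t\langle F,u\rangle$. This is the energy condition. ∎

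### Isolated impacts and equality constraints

**Corollary 3.6.** *Suppose in Theorem 3.1 that the sweeps are Gauss–Seidel with $\omega=1$, and that $E=\emptyset$. If exactly one constraint $g_j$ is active at $x(t_0)$, where $0<t_0<T$, then the impact is inelastic: $\langle\nabla g_j(x(t_0)),u(t_0^+)\rangle=0$.*

*Proof.* For $kh$ near $t_0$, no other constraint is involved. So $\gamma_k=g_j(x_k)$ is nonnegative and $\gamma_{k+1}=\max\{g_j(y_k),0\}$. Since $g_j(y_k)=2\gamma_k-\gamma_{k-1}+O(h^2)$,
$$(\gamma_{k+1}-\gamma_k)_+\le(\gamma_k-\gamma_{k-1})_++O(h^2).$$
In the limit, the positive part of $\frac d{dt}g_j(x(t))$ has no upward jump at $t_0$. Feasibility makes this derivative nonpositive at $t_0^-$ and nonnegative at $t_0^+$, so it vanishes at $t_0^+$. ∎

Now let $I=\emptyset$. Near $S$ each $P_i$ is smooth, and its derivative at $x\in S$ is the orthogonal projector onto the tangent space of $C_i$. Hence the derivative of $R^L$ at $x$ is the identity on the tangent space of $S$ and maps the normal space to itself. Let $A(x)$ be its restriction to the normal space. Call $x$ *stable* if, for every eigenvalue $\alpha$ of $A(x)$, both roots of
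$$\rho^2-2\alpha\rho+\alpha=0 \tag{10}$$
have modulus less than one. The same definitions apply to the *symmetric* sweep, which visits the blocks in the order $1,\dots,m,m,\dots,1$.

**Theorem 3.7.** *Let $I=\emptyset$, and suppose that every point of the solution $x(t)$ is stable. Then, uniformly for $kh\le T$,*
$$|x_k-x(kh)|+|u_k-\dot x(kh)|=O(h),\qquad g_j(x_k)=O(h^2).$$
*The hypothesis holds in cases (a)–(d), and for symmetric sweeps with any $m$, $\omega$ and $L$.*

*Proof.* Write $g=(g_j)_j$. For $y$ near $S$ with nearest point $\hat y\in S$, Taylor expansion gives
$$R^L(y)=\hat y+A(\hat y)(y-\hat y)+O(|g(y)|^2). \tag{11}$$
Hence $g(R^Ly)=B(\hat y)g(y)+O(|g(y)|^2)$, where $B$ is continuous and similar to $A$. The matrices
$$\mathcal M(t)=\begin{pmatrix}2B(x(t))&-B(x(t))\\ \mathrm{Id}&0\end{pmatrix}$$
have spectral radius below one. So $H(t)=\sum_{s\ge0}(\mathcal M(t)^s)^\top\mathcal M(t)^s$ is continuous, and $\mathcal M(t)$ is a contraction in the norm defined by $H(t)$, uniformly in $t$.

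Fix a small $\delta>0$, and argue by induction as long as the position and velocity errors are at most $\delta$. With $\gamma_k=g(x_k)$, we have $g(y_k)=2\gamma_k-\gamma_{k-1}+O(h^2)$. Therefore
$$(\gamma_{k+1},\gamma_k)=\big(\mathcal M(kh)+O(\delta+h)\big)(\gamma_k,\gamma_{k-1})+O(h^2).$$
For small $\delta$ and $h$, the matrix here is a uniform contraction from the $H(kh)$-norm to the $H((k+1)h)$-norm. Since $\gamma_0=0$ and $\gamma_{-1}=O(h^2)$, it follows that $\gamma_{k+1}=O(h^2)$.

By (11), the correction $x_{k+1}-y_k$ is $O(h^2)$, and its image under $\Pi(x_k)$ is $O(h^3)$. The first equality in (9) gives $u_k-w_k=O(h)$. Consequently,
$$x_{k+1}=x_k+hw_k+O(h^2),\qquad w_{k+1}=w_k+h\big(\Pi(x_k)F_k+D\Pi(x_k)[w_k]w_k\big)+O(h^2).$$
This is Euler's method for (1) with local error $O(h^2)$. Gronwall's inequality gives global error $O(h)$, which closes the induction.

It remains to check stability. In cases (a)–(d), replace each $C_i$ by its tangent space at a point of $S\cap K$, and take $F=0$. For subspaces, the proof of Lemma 3.2 below has no error terms and needs no smallness assumption. Thus the corrections are square summable for all initial data, and every solution of $e_{k+1}=A(2e_k-e_{k-1})$ tends to zero. This is stability.

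For symmetric sweeps, $A=(G^\top G)^L$, where $G$ is the linearized forward sweep on the normal space. Each factor of $G$ strictly shortens every vector that it moves, so $\|G\|<1$. Hence $\alpha\in[0,1)$, and the roots of (10) have modulus $\sqrt\alpha$. ∎

### The potential inequality: proof of Lemma 3.2

**Comparing two sweeps.** In a sweep from $z$ to $z^+$, the projections satisfy $p_i=z^++(Mn)_i$, where
$$(Mn)_i=n_i-\omega\sum_{j}n_j\quad\text{(Jacobi)},\qquad (Mn)_i=n_i-\omega\sum_{j\ge i}n_j\quad\text{(Gauss–Seidel)}.$$
In both cases $\|M\|\le m$. Take any second sweep, with corrections $n'$, projections $p_i'$ and endpoint $x'$, and set
$$\Delta=\omega\sum_i\langle n_i,p_i-p_i'\rangle.$$
Substituting $p_i-p_i'=z^+-x'+(M(n-n'))_i$ and $z^+-z=\omega\sum_in_i$ gives the identity
$$\tfrac12|z^+-x'|^2+Q(n,n')=\tfrac12|z-x'|^2+\Delta, \tag{12}$$
where
$$Q(n,n')=\tfrac{\omega^2}2\Big|\sum_in_i\Big|^2+\omega\langle n,M(n-n')\rangle.$$
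For Gauss–Seidel sweeps, write $M=\mathrm{Id}-\omega U$. Then $\|U\|\le m$ and $2\langle n,Un\rangle=\|n\|^2+|\sum n_i|^2$, so
$$Q(n,n')=\omega\big[(1-\tfrac\omega2)\|n\|^2-\langle n,Mn'\rangle\big]. \tag{13}$$

**The curvature error.** The point $y_k$ and the projections of the sweep that ended at $x_k$ are within $O(h)$ of $x_k$. Each new correction is no longer than the distance from its starting point $z_i$ to the corresponding old projection. By induction over the $mL$ corrections, all new points are within $O(h)$ of $x_k$.

Fact 3.3 therefore applies to the old sweep, to the $L$ new sweeps, and to any mixture of their projections. For any two of these sweeps and any fixed $c'>0$, inequality (5) gives
$$\Delta\le O(h^2\|n\|)\le c'\|n\|^2+O(h^4). \tag{14}$$

**Cases (a)–(c).** Fix $\sigma'\in(0,\sigma)$, with $\sigma'^2>\omega m^2$ in case (c).

**Fact 3.8.** *There are a nonnegative quadratic form $V$ and $c>0$ such that any two of these sweeps satisfy*
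$$Q(n,n')\ge V(n)-V(n')+2c\|n\|^2.$$

*Proof.* In case (a), $M$ is symmetric and positive semidefinite. Hence
$$\langle n,M(n-n')\rangle\ge\tfrac12\langle n,Mn\rangle-\tfrac12\langle n',Mn'\rangle.$$
Take $V(n)=\frac\omega2\langle n,Mn\rangle$ and $2c=\omega^2\sigma'^2/2$.

In case (b), $\langle n,Mn'\rangle=(1-\omega)\langle n,n'\rangle-\omega\langle n_1,n_2'\rangle$. Fact 3.3, applied to the pair $(n_1,n_2')$, gives
$$-2\langle n_1,n_2'\rangle\le(1-\sigma'^2)\big(|n_1|^2+|n_2'|^2\big).$$
Insert this and $2\langle n,n'\rangle\le\|n\|^2+\|n'\|^2$ into (13). The assertion follows with $2c=\omega^2\sigma'^2/2$ and
$$V(n)=\tfrac{\omega(1-\omega)}2\|n\|^2+\tfrac{\omega^2(1-\sigma'^2)}2|n_2|^2.$$

In case (c), use $2\langle n,Mn'\rangle\le\|M^\top n\|^2+\|n'\|^2$ together with
$$\|M^\top n\|^2=(1-\omega)\|n\|^2-\omega\Big|\sum_in_i\Big|^2+\omega^2\|U^\top n\|^2\le(1-\omega-\omega\sigma'^2+\omega^2m^2)\|n\|^2.$$
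By (13), we may take $V(n)=\frac\omega2\|n\|^2$ and $2c=\frac{\omega^2}2(\sigma'^2-\omega m^2)$. ∎

Combining (12), (14) and Fact 3.8 yields
$$\tfrac12|z^+-x'|^2+V(n)+c\|n\|^2\le\tfrac12|z-x'|^2+V(n')+O(h^4). \tag{15}$$
We use this twice. First compare each new sweep with its immediate predecessor, so that $x'=z$. This shows $V(n^{k+1})\le V(n^{k+1,l})+O(h^4)$ for every $l$.

Next compare each new sweep with the sweep that ended at $x'=x_k$, and sum over $l$. The distance terms telescope from $|y_k-x_k|^2$ to $|v_{k+1}|^2$. Because the new displacement starts as a copy of the old one, $y_k-x_k=v_k+h^2F_k$. This proves (4) with $W=LV$.

**Case (d).** Consider one of the new sweeps, starting at $z$. Let $\hat z$ be a nearest point of $S$, and put $\delta=|z-\hat z|$. By compactness $\delta\to0$ uniformly as $h\to0$, and $\hat z\in K$. Since $\hat z$ belongs to every $C_i$, the whole sweep stays within $O(\delta)$ of it.

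The optimality conditions at $\hat z$ give $\hat z-z=\sum_i\nu_i$, with $\nu$ as in (3) and multipliers of size $O(\delta)$. In particular, $\|\nu\|\le\delta/\sigma$. The Taylor argument for (5), together with $\sum_i|p_i-z|^2\le m^2\|n\|^2$, gives
$$\delta^2=\sum_i\langle\nu_i,\hat z-p_i\rangle+\sum_i\langle\nu_i,p_i-z\rangle\le O(\delta^3)+\frac{m\delta}\sigma\|n\|.$$
Thus $\omega\|n\|^2\ge(1-o(1))\delta^2/\kappa$. Comparing with the trivial sweep at $\hat z$ in (12) and (13) gives
$$|z^+-\hat z|^2+\omega\|n\|^2\le\delta^2+O(\delta^3).$$
For small $h$, each sweep therefore multiplies $\delta^2$ by at most $1-\frac1{2\kappa}$, and $\frac{\delta^2}{2\kappa}\le\omega\|n\|^2\le2\delta^2$. It follows that
$$\|n^{k+1}\|^2\le4\kappa e^{-(L-1)/(2\kappa)}\|n^{k+1,1}\|^2\le\frac{N_{k+1}^2}{8Lm^2}, \tag{16}$$
where the last step uses $m^2\le\kappa$ and $L\ge20\kappa\log(2\kappa)$.

By (13), $Q(n,n')\ge\frac\omega4\|n\|^2-\omega m^2\|n'\|^2$. Put $W(n)=\omega Lm^2\|n\|^2$. Summing (12) over the new sweeps with $x'=x_k$, and using (14) with $c'=\omega/16$, gives
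$$\tfrac12|v_{k+1}|^2+\tfrac{3\omega}{16}N_{k+1}^2\le\tfrac12|y_k-x_k|^2+W(n^k)+O(h^4).$$
By (16), $W(n^{k+1})\le\frac\omega8N_{k+1}^2$. Hence (4) holds with $c=\omega/16$. ∎

## 4 Counterexamples

### 4.1 Divergence of Gauss–Seidel sweeps

**Theorem 4.1.** *There is an absolute constant $c_0\in(0,1)$ such that the following holds for Gauss–Seidel PBD with any $\omega\in(0,1]$ and $L\ge1$.*

*(i) For every $0<\varepsilon\le c_0\omega/L$, there is a system of three distance constraints on one particle in $\mathbb R^3$, with $\sigma^2=\varepsilon$, whose unique solution is at rest. Yet there is $r>0$ such that, for every small $h$, some $k=O(\log(1/h))$ satisfies $|x_k-x_0|\ge r$.*

*(ii) There is a system of six linear inequalities in $\mathbb R^4$ that satisfies Assumption 2.1, with $u_0=0$ and constant force, for which $\max_{kh\le T}|x_k|$ grows exponentially in $1/h$.*

For three blocks and one sweep, PBD thus converges if $\omega<\sigma^2/9$ and can fail if $\omega\ge\sigma^2/c_0$. At full stiffness, $O(\sigma^{-2}\log(2/\sigma))$ sweeps suffice, while $c_0\sigma^{-2}$ sweeps do not.

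*Proof.* Choose unit vectors $a_1,a_2,a_3\in\mathbb R^3$ with pairwise inner products $1-\varepsilon$. Impose the constraints $|x+a_i|^2=1$, and take $x_0=u_0=0$ and $F=a_1+a_2+a_3$. This is a particle hanging under gravity from three rods. The set $S$ consists of two mirror-image points, so the solution is constant. At both points the Gram matrix has smallest eigenvalue $\varepsilon$.

**An unstable root.** Let $J$ be the rotation that permutes the $a_i$ cyclically, so that $J^3=\mathrm{Id}$. Put $G_i=\mathrm{Id}-\omega a_ia_i^\top$. The linearized sweep is $G_3G_2G_1=(J^{-1}G_1)^3$. Since
$$(sJ-\mathrm{Id})^{-1}=\frac{\mathrm{Id}+sJ+s^2J^2}{s^3-1},$$
the matrix determinant lemma gives
$$\chi(s):=\det(s\,\mathrm{Id}-J^{-1}G_1)=(s^2+s+1)(s-1+\omega)-\omega\varepsilon(s^2+s).$$

Let $\zeta=e^{2\pi i/3}$ and $b=3-\omega(2+\zeta)$. Then $\sqrt3\le|b|\le3$ and $-\pi/6\le\arg b\le-\omega/4$. With absolute implied constants,
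$$\chi(\zeta(1+t))=\omega\varepsilon+bt+O\big(|t|^2+\omega\varepsilon|t|\big).$$
For small $c_0$, Rouché's theorem gives a root $s=\zeta(1+t)$ with $t=-(\omega\varepsilon/b)(1+O(\omega\varepsilon))$. So $A(0)$ has an eigenvalue $\alpha=s^{3L}=1-\tau$, where
$$\tau=\frac{3L\omega\varepsilon}{b}\big(1+O(L\omega\varepsilon)\big).$$
Since $L\omega\varepsilon\le c_0\omega^2$, for small $c_0$ we have $0<|\tau|\le2c_0\omega^2$ and $\omega/5\le\arg\tau\le\pi/4$.

The roots of (10) are $1\pm i\sqrt\tau+O(|\tau|)$. One of them, $\rho_1$, satisfies
$$\operatorname{Re}\rho_1\ge1+|\tau|^{1/2}\big(\sin(\omega/10)-O(\sqrt{c_0}\,\omega)\big)>1.$$
Call the other root $\rho_2$.

**Gravity excites this root.** Let $\ell^\top$ be a left eigenvector of $J^{-1}G_1$ for $s$. Suppose that $\ell^\top F=0$. Since $JF=F$ and $\langle a_1,F\rangle\neq0$, applying the eigenvector equation to $F$ gives $\ell^\top J^{-1}a_1=0$. Then $\ell^\top J^{-1}=s\ell^\top$, so $s^3=1$, contradicting $\tau\ne0$. Hence $\ell^\top F\ne0$.

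Let $Y_k=(x_k,x_{k-1},h^2)$, and let $\mathcal L$ be the linearization at zero of the map $Y_k\mapsto Y_{k+1}$. It does not depend on $h$. The linear functional
$$\eta(Y_k)=\ell^\top(x_k-\rho_2x_{k-1})+\frac{\alpha\,\ell^\top F}{\rho_1-1}\,h^2$$
satisfies $\eta\circ\mathcal L=\rho_1\eta$ and $\eta(Y_0)\ne0$. Split $Y=Y^++Y^-$ according to the eigenvalues of $\mathcal L$ of modulus greater than one and at most one. Then $Y_0^+\neq0$.

**The growth survives small errors.** Choose $1<q_0<q<q_1$ and norms on the two subspaces such that $|\mathcal LY^+|\ge q_1|Y^+|$ and $|\mathcal LY^-|\le q_0|Y^-|$. The direction of $Y_0$ is independent of $h$, so $Y_0$ lies in a fixed cone $\{|Y^-|\le\Theta|Y^+|\}$ with $\Theta\ge1$. For sufficiently small $\delta>0$, any step satisfying
$$|Y_{k+1}-\mathcal LY_k|\le\delta|Y_k| \tag{17}$$
preserves this cone and multiplies $|Y_k^+|$ by at least $q$.

For the rods, the left side of (17) is $O(|Y_k|^2)$, so (17) holds in a fixed neighborhood of zero. Since $|Y_0^+|$ is a positive constant times $h^2$, the iterates leave this neighborhood within $O(\log(1/h))$ steps. This proves (i).

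**Inequality constraints.** For (ii), fix $\varepsilon=c_0\omega/L$. On $(x,x^{(4)})\in\mathbb R^3\times\mathbb R$, impose
$$\theta x^{(4)}+\langle a_i,x\rangle\ge0,\qquad\theta x^{(4)}-\langle a_i,x\rangle\ge0\qquad(i=1,2,3),$$
visited pair by pair. For $\theta>0$, the point $(0,1)$ satisfies all six strictly, so Assumption 2.1 holds. Start at rest at the origin, with force $(F,0)$.

At $\theta=0$, the $i$th pair of relaxed projections acts as $G_i$ on $x$ and fixes $x^{(4)}$. The update is then linear, with the same functional $\eta$ as above. Each projection of a point $z$ differs from its value at $\theta=0$ by $O(\theta|z|)$. For small fixed $\theta>0$, condition (17) therefore holds globally, and $|Y_k^+|\ge q^k|Y_0^+|$ for all $k$. ∎

### 4.2 Subsequences are necessary

Consider a bead on a wire that meets a slanted wall. In $\mathbb R^2$, let $C_1=\{x:\langle a,x\rangle\ge0\}$ with $a=(\sqrt{2/3},\sqrt{1/3})$, and let $C_2$ be the first coordinate axis. Take Gauss–Seidel sweeps with $\omega=L=1$, and let $F=0$, $x_0=(1,0)$, $u_0=(-1,0)$ and $T=2$. Case (b) of Theorem 3.1 applies.

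A sweep fixes $(s,0)$ if $s\ge0$ and maps it to $(s/3,0)$ otherwise. For an integer $N$, the successive positions near the impact are as follows.

| Time step | Positions, in units of $h$ | Outgoing speed |
|---|---|---|
| $h=1/N$ | $1,\ 0,\ -\frac13,\ -\frac29,\ -\frac1{27},\ \frac4{27}$ | $5/27$ |
| $h=1/(N+\frac12)$ | $\frac32,\ \frac12,\ -\frac16,\ -\frac5{18},\ -\frac7{54},\ \frac1{54}$ | $4/27$ |

The two sequences converge to different solutions. So when several constraints take part in an impact, PBD need not select a single impact law, and Theorem 3.1 cannot assert convergence of the whole family in general.

## 5 Conclusions and Future Work

Repeating the previous displacement makes PBD a momentum method on the constraint violation. This explains why a single sweep can give a convergent integrator, and why a sequential sweep over three constraints can destroy convergence.

Several questions remain. Our thresholds are not matched in their dependence on $m$, or when small stiffness is combined with many sweeps. Symmetric sweeps always converge for equality constraints, but we do not know whether they do so with contacts. Friction lies outside our analysis. It would also be useful to find a scheme of the same cost that selects a prescribed law for multiple impacts.
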